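# Optimal Regret for Finitely Parameterized Multi-Armed Bandits with Few Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits whose reward distributions are determined by an unknown element of a known finite set. The FP-UCB algorithm of Panaganti and Kalathil has bounded regret when the true parameter has an empty confusion set, and logarithmic regret otherwise. It works in episodes and uses order $T$ of them in $T$ steps. We determine how far this number can be reduced. For every $M\ge2$, the optimal regret with $M$ episodes of adaptively chosen lengths is $(\kappa_M+o(1))\log^{(k)}T$, where $\log^{(k)}$ is the $k$-fold logarithm and $k=1+\lfloor (M-2)/\rho\rfloor$. The number $\rho$ is read off a directed graph on the arms, and its possible values are exactly $1,\frac32,\frac53,\frac74,\dots$, together with $2$ and $\infty$. The constant $\kappa_M$ is the value of an explicit program. When all confusion sets are empty, $\rho\log^*T+O(1)$ episodes are necessary and sufficient for bounded regret. We also show that fixing the episode lengths in advance replaces $\rho$ by $\lceil\rho\rceil$.

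## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly chooses among actions whose reward distributions it does not know. Lai and Robbins [2] showed that its regret must in general grow like $\log T$. Prior knowledge can remove this growth. Panaganti and Kalathil [1] assume that the distributions are indexed by a parameter from a known finite set. Their FP-UCB algorithm has bounded regret whenever the optimal arm alone can rule out every parameter with a different optimal arm.

FP-UCB proceeds in *episodes*, also called batches. It inspects the data, fixes a list of arms, and plays the list to the end. No list is longer than the number of arms, so the data are inspected order $T$ times. In clinical trials and in periodically updated recommendation systems, only a few inspections are possible. The orders of regret in [1] cannot be improved, but one can ask how many episodes they require, and what is lost with fewer.

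**Our contribution:** We answer both questions with matching lower and upper bounds. We extend the confusion sets of [1] to a directed *confusion graph* on the arms. All confusion sets are empty exactly when this graph has no loop. Our main theorem gives the optimal regret with $M$ episodes, including its leading constant. Its order is as follows.

| Confusion graph | $\rho$ | Order of the optimal regret |
|---|---|---|
| has a loop | $\infty$ | $\log T$ |
| has a cycle but no loop | $2$ | $\log^{(\lfloor M/2\rfloor)}T$ |
| acyclic, longest path has $h$ vertices | $2-1/h$ | $\log^{(1+\lfloor (M-2)/\rho\rfloor)}T$ |

For the permutation example of [1], each additional logarithm costs two episodes, and bounded regret costs $2\log^*T+O(1)$ episodes. The reason is that a long episode must be spent almost entirely on the arm believed to be best. It may refute that belief without revealing which arm should replace it. We also determine the number of episodes needed for the full guarantee of [1], with and without knowledge of the horizon.

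**Related work:** Agrawal, Teneketzis and Anantharam [3] introduced the finite parameter model and found the optimal coefficient of $\log T$. Finite-time bounded regret guarantees for structured bandits appear in [1, 4, 5, 6]. These papers do not impose an episode budget.

The closest work is that of Cheung, Simchi-Levi and Wang [7], on pricing with finitely many demand functions. When each optimal price discriminates among all the demand functions, they obtain regret $O(\log^{(m)}T)$ with $m$ price changes, and they show that this order cannot be improved in general. We take from them the idea of playing the estimated best action for exponentially growing periods. Their condition implies $\rho=1$. Our lower bound shows that one logarithm per episode is unattainable whenever $\rho>1$, even though an episode may mix many arms.

Batched bandits without structure were studied in [8, 9]. In that setting, adaptive episode lengths do not improve the exponent of the worst-case regret [9]. For two Gaussian arms with a known gap, the fixed-budget explore-then-commit constant is in [10]. The use of a few stages to attain a first-order constant goes back at least to Lorden [11], and was applied to bandits in [12]. The opening episodes of our algorithm follow this pattern. The order $\log\log T$ in Theorem 2(b) has an unstructured counterpart in [13].

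## 2 Problem Formulation

There are $L$ arms and a known finite parameter set $\Theta$. Under $\theta\in\Theta$, the successive rewards of arm $i$ are i.i.d. with a known law $P_i(\theta)$ of finite mean $\mu_i(\theta)$. Rewards are independent across arms. Distinct parameters differ in the law of at least one arm. Let $a^*(\theta)$ be the optimal arm and $\Delta_i(\theta)=\mu_{a^*(\theta)}(\theta)-\mu_i(\theta)$. If $n_i(T)$ counts the pulls of arm $i$ up to time $T$, the expected regret is
$$R_\theta(T)=\sum_i\Delta_i(\theta)\,\mathbb E_\theta[n_i(T)].$$

An episodic algorithm has a random seed $U$. At the start of each episode it chooses a finite sequence of arms, as a function of $U$ and the earlier rewards, and then plays the whole sequence. Let $t_m$ be the time at which episode $m$ ends. Let $\mathcal F_m$ be generated by $U$ and the rewards of the first $m$ episodes.

An *$M$-episode algorithm* knows $T$ and always has $t_M=T$. We allow empty episodes and set $t_m=T$ for $m>M$. The algorithm has a *fixed grid* if the $t_m$ are constants. An *anytime* algorithm does not know $T$. Its episode count at time $T$ is the largest number of episodes it can begin in the first $T$ steps.

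Fix a probability vector $p$ on $\Theta$ with positive entries, and define
$$R^*(M,T)=\inf\sum_\theta p_\theta R_\theta(T),$$
where the infimum is over $M$-episode algorithms. Remark 2 treats the worst case over $\theta$. Implicit constants may depend on the model and on $p$.

We write $\ell_j=\log^{(j)}T$, with $\ell_0=T$ and $\ell_{j+1}=\max\{1,\log\ell_j\}$. We put $\log^*T=\min\{j:\ell_j=1\}$.

## 3 Episodic Algorithms for Finitely Parameterized Multi-Armed Bandits

This section introduces the confusion graph, the algorithm and the main theorems. Let $A=\{a^*(\theta):\theta\in\Theta\}$. Two parameters are *rivals* if their optimal arms differ.

**Assumption 1 (Unique best action).** Every parameter has exactly one optimal arm, and $|A|\ge2$.

**Assumption 2 (Finite divergences).** For each arm $i$ the laws $P_i(\theta)$ are mutually absolutely continuous, and
$$\chi:=\max_{\theta,\lambda}\sum_i\log\int\Big(\frac{dP_i(\theta)}{dP_i(\lambda)}\Big)^2dP_i(\lambda)<\infty .$$

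Bernoulli rewards with means in $(0,1)$ satisfy Assumption 2, as do Gaussian rewards with a common variance. Let $D_i(\theta\|\lambda)$ be the KL divergence of $P_i(\theta)$ from $P_i(\lambda)$. For $s\in[0,1]$, put
$$I_i^s(\theta,\lambda)=-\log\int dP_i(\theta)^s\,dP_i(\lambda)^{1-s}.$$
Hölder's and Jensen's inequalities give
$$0\le I_i^s(\theta,\lambda)\le(1-s)D_i(\theta\|\lambda).\tag{1}$$
Let $\gamma>0$ be the smallest value of $I_i^{1/2}(\theta,\lambda)$ over triples with $P_i(\theta)\ne P_i(\lambda)$.

The *confusion set* $B(\theta)$ consists of the rivals $\lambda$ of $\theta$ with $P_{a^*(\theta)}(\lambda)=P_{a^*(\theta)}(\theta)$. The definition in [1] compares means instead of laws. The two agree when laws are determined by their means, as for Bernoulli rewards, and ours is never larger. The optimal coefficient of $\log T$ from [3] is
$$c(\theta)=\min\Big\{\sum_iy_i\Delta_i(\theta):\ y\ge0,\ \sum_iy_iD_i(\theta\|\lambda)\ge1\text{ for all }\lambda\in B(\theta)\Big\}.$$

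The *confusion graph* has vertex set $A$. It has an edge $a\to b$ if there are rivals $\lambda,\lambda'$ with
$$a^*(\lambda)=b\quad\text{and}\quad P_a(\lambda)=P_a(\lambda').$$
Thus $a\to b$ means that playing $a$ may fail to reveal that $b$ is optimal. The graph has a loop if and only if some confusion set is non-empty, and in that case we set $\rho=\infty$. Otherwise, let $h$ be the largest number of vertices on a directed path, with $h=\infty$ if there is a directed cycle, and set $\rho=2-1/h$. For $M\ge2$, define
$$k=k(M)=1+\lfloor (M-2)/\rho\rfloor .$$

For $a,b\in A$, let $w(a,b)=2$ if $a\to b$ and $w(a,b)=1$ otherwise. Let $v_n(a)$ be the maximum of $\sum_{j=1}^nw(a_{j-1},a_j)$ over all sequences $a_0=a,a_1,\dots,a_n$ in $A$. The next lemma is proved in the appendix.

**Lemma 1.** We have $\max_av_{k-1}(a)\le M-2$. If $\rho<\infty$, then $\max_av_n(a)=\lceil\rho n\rceil$ for every $n$, and $\max_av_k(a)\ge M-1$.

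To describe the leading constant, define the *deadlines*
$$d(\theta)=\min\{3,\ M-1-v_{k-1}(a^*(\theta))\},\qquad d(\lambda,\lambda')=\min\{d(\lambda),d(\lambda')\}.$$
By Lemma 1 they lie in $\{1,2,3\}$. A *design* consists of vectors $x$ and $(y^\theta)_{\theta\in\Theta}$ in $[0,\infty)^L$. In units of $\ell_k$, the vector $x$ describes the first episode, and $y^\theta$ describes the second episode when the first one points to $\theta$. A design is *feasible* if it satisfies three conditions.

**(F1)** For all rivals $\lambda,\lambda'$ with $d(\lambda,\lambda')=1$,
$$\max_{s\in[0,1]}\sum_ix_iI_i^s(\lambda,\lambda')\ge1.$$

**(F2)** For every $\theta$, and all rivals $\lambda,\lambda'$ with $d(\lambda,\lambda')=2$ and $P_{a^*(\theta)}(\lambda)=P_{a^*(\theta)}(\lambda')$,
$$\max_{s\in[0,1]}\sum_i\Big(x_i\big[sD_i(\theta\|\lambda)+(1-s)D_i(\theta\|\lambda')\big]+y_i^\theta I_i^s(\lambda,\lambda')\Big)\ge1.$$

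**(F3)** For every $\theta$ and $\lambda\in B(\theta)$,
$$\sum_i(x_i+y_i^\theta)D_i(\theta\|\lambda)\ge1.$$

Put $\mathrm{cost}_\theta=\sum_i(x_i+y_i^\theta)\Delta_i(\theta)$, and let $\kappa_M$ be the infimum of $\sum_\theta p_\theta\,\mathrm{cost}_\theta$ over feasible designs. The design with all entries $1/\gamma$ is feasible, so $\kappa_M<\infty$.

Our algorithm keeps a *leader*, its current guess of the optimal arm. Each likelihood in Algorithm 1 uses only the rewards of the episode just played. The run is cut off at time $T$.

> **Algorithm 1: FP-PS (probe and survey)**, with lengths $n_1\le\dots\le n_k$
>
> 1. *Level 1.* In one episode, play every arm $n_1$ times. The leader is the optimal arm of a most likely parameter.
> 2. *Levels $j=2,\dots,k$.*
>    - *Probe.* In one episode, play the leader $a$ for $n_j$ steps. Choose a most likely law $Q$ among the $P_a(\theta)$, and let $S=\{\theta:P_a(\theta)=Q\}$.
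>    - If all members of $S$ have the same optimal arm, it becomes the leader.
>    - Otherwise, *survey*: in one more episode, play every arm $n_j$ times. The optimal arm of a most likely member of $S$ becomes the leader.
> 3. In a final episode, play the leader until time $T$.

**Theorem 1 (Optimal regret with $M$ episodes).**

(a) There are constants $c_1,c_2>0$ such that, for all $M\ge2$ and $T\ge2$,
$$c_1\log^{(k(M))}T\le R^*(M,T)\le c_2\log^{(k(M))}T .$$

(b) For each fixed $M\ge2$ we have $\kappa_M>0$, and as $T\to\infty$,
$$R^*(M,T)=(\kappa_M+o(1))\log^{(k(M))}T .$$

*Remark 1 (Comparison with the classical lower bound).* If $\rho=\infty$ and $M\ge4$, only (F3) is present and $\kappa_M=\sum_\theta p_\theta c(\theta)$, which is the bound of [3]. If $\rho<\infty$, that bound is zero, and the constant comes entirely from (F1) and (F2). Condition (F2) then makes the agent separate two parameters that it already believes to be false. It would have no episode to spare if that belief were overturned.

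*Remark 2 (Worst-case regret).* Theorem 1 also holds for $\inf\max_\theta R_\theta(T)$, with $\kappa_M$ replaced by its supremum over $p$. The lower bounds are immediate. For the upper bound in (b), the proof achieves each feasible vector $(\mathrm{cost}_\theta)_\theta$. Randomization achieves their convex hull, and the minimax theorem applies.

We now return to the guarantee of FP-UCB. Let $\Theta_0=\{\theta:B(\theta)=\varnothing\}$. This set is non-empty, since it contains every parameter with the largest optimal mean. Regarded as a parameter set, it has a confusion graph without loops. Let $\rho_0$ be its value of $\rho$, with $\rho_0=0$ if all its members have the same optimal arm.

**Theorem 2 (Episodes needed for bounded regret).**

(a) With a known horizon, any family of algorithms with bounded regret on $\Theta_0$ needs $\rho_0\log^*T-O(1)$ episodes. With $\rho_0\log^*T+O(1)$ episodes, one can have bounded regret on $\Theta_0$ and regret at most $(c(\theta)+o(1))\log T$ at every other $\theta$.

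(b) Consider anytime algorithms with bounded regret on $\Theta_0$ and regret $O(\log T)$ on $\Theta$. Their optimal episode count is $\rho\log^*T+O(1)$ if $\Theta_0=\Theta$, and is of order $\log\log T$ otherwise.

The constants in these lower bounds may depend on the assumed regret bounds.

**Theorem 3 (Fixed grids).** For algorithms with a fixed grid, Theorem 1(a) holds with $\rho$ replaced by $\lceil\rho\rceil$.

## 4 Analysis of the Lower Bounds and the FP-PS Algorithm

We use two standard tools, both proved in the appendix. The lower bound in the second is the tilting argument of Shannon, Gallager and Berlekamp [14].

**Lemma 2.** Let $\tau$ be a fixed time or the end of a given episode, and let $F$ be determined by $U$ and the rewards up to $\tau$. Suppose that on $F$ every arm with $P_i(\theta)\ne P_i(\lambda)$ is pulled at most $u$ times by time $\tau$. Then
$$\mathbb P_\lambda(F)\ge e^{-\chi u}\,\mathbb P_\theta(F)^2.$$

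**Lemma 3.** Each $\log(dP_i(\lambda)/dP_i(\lambda'))$ has finite variance under $P_i(\lambda)$. Let $f,f'$ be the densities under $\lambda,\lambda'$ of a sample with $q_i$ rewards from each arm $i$. Let $q$ be the sum of the $q_i$ over arms with $P_i(\lambda)\ne P_i(\lambda')$. For real $z,z'$, put
$$g^*=\max_{s\in[0,1]}\Big\{sz+(1-s)z'+\sum_iq_iI_i^s(\lambda,\lambda')\Big\}.$$
Then, for a constant $\sigma$ depending only on the model,
$$e^{-g^*-\sigma\sqrt q}\le\int\min\{e^{-z}f,\ e^{-z'}f'\}\le e^{-g^*}.$$

Write $\mathcal L_\theta$ for the likelihood of the history. The *overlap* of two parameters after $m$ episodes is
$$\omega_m(\lambda,\lambda')=\inf_{F\in\mathcal F_m}\{\mathbb P_\lambda(F)+\mathbb P_{\lambda'}(F^c)\}=\int\min\{\mathcal L_\lambda,\mathcal L_{\lambda'}\}.$$
It is positive, symmetric and non-increasing in $m$, and $\omega_0=1$.

For an $M$-episode algorithm, let
$$r=2\max_\theta\mathbb E_\theta[T-n_{a^*(\theta)}(T)].$$
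The first pull has the same law under all parameters and is suboptimal for at least one of any two rivals. Hence $r\ge1$. Also, $\sum_\theta p_\theta R_\theta(T)$ is at least a constant multiple of $r$.

The following proposition is the core of the lower bounds.

**Proposition 1.** Let $C=3\chi+5$. If $\lambda,\lambda'$ are rivals and $m,n\ge0$ satisfy $m+1+v_n(a^*(\lambda))\ge M$, then
$$\omega_m(\lambda,\lambda')\le16Cr/\ell_n .$$

*Proof.* Let $N_\theta(m)$ count the pulls of arms other than $a^*(\theta)$ in the first $m$ episodes. Then $N_\theta(m+1)$ is $\mathcal F_m$-measurable, and its mean under $\theta$ is at most $r$. For rivals, $t_m\le N_\lambda(m)+N_{\lambda'}(m)$.

Call $\theta$ *$u$-slow at episode $m$* if
$$\mathbb P_\theta(t_m\le u)\ge4r/u.$$
This forces $u\ge4r\ge4$, and it remains true when $u$ is increased.

*Step 1: for any rivals $\lambda,\lambda'$ and any $m$, the parameter $\lambda$ is $(8r/\omega)$-slow at episode $m+1$, where $\omega=\omega_m(\lambda,\lambda')$.*

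The event $F=\{N_{\lambda'}(m+1)\le4r/\omega\}$ lies in $\mathcal F_m$. Markov's inequality gives $\mathbb P_{\lambda'}(F^c)\le\omega/4$, so $\mathbb P_\lambda(F)\ge3\omega/4$. It also gives $\mathbb P_\lambda(N_\lambda(m+1)>4r/\omega)\le\omega/4$. Therefore $\mathbb P_\lambda(t_{m+1}\le8r/\omega)\ge\omega/2$, as claimed.

*Step 2: if $\theta$ is $u$-slow at episode $m$ and $a=a^*(\theta)$, then for each $b\in A$ some parameter with optimal arm $b$ is $e^{Cu}$-slow at episode $m+w(a,b)$.*

Choose rivals $\eta,\eta'$ with $a^*(\eta)=b$. If $w(a,b)=2$, choose them so that $P_a(\eta)=P_a(\eta')$. Consider
$$G=\{t_m\le u,\ N_\theta(m+1)\le u\}\in\mathcal F_m .$$
By Markov's inequality, $\mathbb P_\theta(G)\ge3r/u\ge1/u$. Lemma 2 with $\tau=t_m$ gives
$$\mathbb P_\eta(G)\ge u^{-2}e^{-\chi u}\ge e^{-(\chi+2)u}.$$

Let $m'=m+w(a,b)-1$. On $G$, every arm on which $\eta$ and $\eta'$ differ is pulled at most $u$ times in the first $m'$ episodes. If $m'=m$, this holds because $t_m\le u$. If $m'=m+1$, it holds because $a$ is not such an arm and $N_\theta(m+1)\le u$.

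Take any $F\in\mathcal F_{m'}$. Either $\mathbb P_\eta(F)\ge\frac12\mathbb P_\eta(G)$, or $\mathbb P_\eta(F^c\cap G)\ge\frac12\mathbb P_\eta(G)$. In the second case, Lemma 2 gives $\mathbb P_{\eta'}(F^c\cap G)\ge\frac14e^{-\chi u}\mathbb P_\eta(G)^2$. Thus
$$\omega_{m'}(\eta,\eta')\ge\tfrac14e^{-(3\chi+4)u}.$$
By Step 1, $\eta$ is $32re^{(3\chi+4)u}$-slow at episode $m'+1$. Since $32r\le8u\le e^u$, the claim follows.

*Step 3: iteration.* Put $u_0=8r/\omega_m(\lambda,\lambda')$ and $u_{j+1}=e^{Cu_j}$. Apply Step 1 once. Then apply Step 2 along a sequence of arms attaining $v_n(a^*(\lambda))$. We find a parameter that is $u_n$-slow at an episode numbered at least $M$. Such an episode ends at time $T$, so $T\le u_n$.

If $1\le z\le2Cu_{j+1}$, then $\max\{1,\log z\}\le\log(2C)+Cu_j\le2Cu_j$. Using this $n$ times gives $\ell_n\le2Cu_0$, which is the assertion. ∎

We record one consequence. Any two laws and any event satisfy $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [15, Theorem 14.2]. The divergence between the histories under $\theta$ and $\lambda$ is $\sum_i\mathbb E_\theta[n_i(T)]D_i(\theta\|\lambda)$ [15, Lemma 15.1]. Proposition 1 with $m=M-1$ and $n=0$ therefore gives, for all rivals $\theta,\lambda$,
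$$\sum_i\mathbb E_\theta[n_i(T)]\,D_i(\theta\|\lambda)\ge\log\frac{T}{32Cr}.\tag{2}$$

**Proposition 2.** For fixed $M\ge2$, we have $\liminf_{T\to\infty}R^*(M,T)/\ell_k\ge\kappa_M$.

*Proof.* Write $\ell=\ell_k$. It suffices to consider algorithms with $\sum_\theta p_\theta R_\theta(T)\le\kappa_M\ell$. For these, $r=O(\ell)$.

Suppose first that $\rho=\infty$ and $M\ge4$, so that only (F3) is present. By (2), the design $x=0$, $y_i^\theta=\mathbb E_\theta[n_i(T)]/\ell$ becomes feasible after multiplication by $1+o(1)$. This proves the claim in that case.

In all other cases (F3) is redundant. It is vacuous if $\rho<\infty$. If $\rho=\infty$ and $M\le3$, it follows from (1) and either (F1) or (F2), applied to the pair $(\theta,\lambda)$.

For large $T$ we have $\ell_{k-1}=e^\ell$. Proposition 1 with $n=k-1$ gives
$$\omega_{d(\lambda,\lambda')}(\lambda,\lambda')=O(\ell e^{-\ell})\quad\text{for all rivals with }d(\lambda,\lambda')\le2.\tag{3}$$

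We build a random design from the algorithm. Draw one seed $U$, and let $\ell x$ be the vector of pull counts in episode 1. For each $\theta$, draw the rewards of that episode under $\theta$, and let $\ell y^\theta$ be the resulting pull counts in episode 2. The weighted cost $K=\sum_\theta p_\theta\,\mathrm{cost}_\theta$ satisfies
$$\ell\,\mathbb E[K]\le\sum_\theta p_\theta R_\theta(T).$$
Every arm is suboptimal for some parameter. So on $\{K\le\kappa_M\}$, all the $x_i$, and all the $y_i^\theta$ with $i\ne a^*(\theta)$, are at most some constant $K_0$.

Fix $\varepsilon\in(0,1)$ and one constraint from (F1) or (F2). Let $E$ be the event that $K\le\kappa_M$ and that the left side of this constraint is below $1-\varepsilon$. We show that $\mathbb P(E)\to0$.

For a constraint from (F1), condition on $U$ and apply Lemma 3 with $z=z'=0$. This gives
$$\omega_1(\lambda,\lambda')\ge\mathbb P(E)\,e^{-(1-\varepsilon)\ell-O(\sqrt\ell)}.$$

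For a constraint from (F2), let $Z_\lambda=\log(\mathcal L_\theta/\mathcal L_\lambda)$ be computed from the first episode drawn under $\theta$, and define $Z_{\lambda'}$ likewise. Let $f,f'$ be the conditional densities of the second episode under $\lambda,\lambda'$. Then
$$\omega_2(\lambda,\lambda')=\mathbb E\int\min\{e^{-Z_\lambda}f,\ e^{-Z_{\lambda'}}f'\}.$$
Given any $U$ with $\max_ix_i\le K_0$, Chebyshev's inequality shows that
$$Z_\eta\le\ell\sum_ix_iD_i(\theta\|\eta)+\ell^{3/4}\qquad(\eta=\lambda,\lambda')$$
except with probability $O(\ell^{-1/2})$. The pair agrees on $a^*(\theta)$, so on $E$ the number $q$ in Lemma 3 is $O(\ell)$. Hence
$$\omega_2(\lambda,\lambda')\ge\big(\mathbb P(E)-O(\ell^{-1/2})\big)\,e^{-(1-\varepsilon)\ell-O(\ell^{3/4})}.$$

In both cases, (3) forces $\mathbb P(E)\to0$. There are finitely many constraints, and each is homogeneous in the design. So with probability $1-o(1)$, either $K>\kappa_M$ or the design divided by $1-\varepsilon$ is feasible. In either case $K\ge(1-\varepsilon)\kappa_M$. Take expectations and let $\varepsilon\to0$. ∎

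We turn to the upper bounds. A probe *fails* if its set $S$ omits the true parameter.

**Proposition 3.** Consider a level of FP-PS that starts with leader $a$, probes for $n$ steps, and uses $n'$ pulls per arm if it surveys. Under any $\theta$, and conditionally on the past, the following hold.

1. If the level ends with leader $b$, it uses at most $w(a,b)$ episodes.
2. The probe fails with probability at most $|\Theta|e^{-\gamma n}$. The new leader differs from $a^*(\theta)$ with probability at most $|\Theta|(e^{-\gamma n}+e^{-\gamma n'})$.
3. If $B(\theta)=\varnothing$, $a=a^*(\theta)$ and the probe does not fail, then the level incurs no regret.

Level 1 ends with a wrong leader with probability at most $|\Theta|e^{-\gamma n_1}$.

*Proof.* After a survey, the chosen member of $S$ has a rival in $S$. These two agree on arm $a$, so $a\to b$. This proves (1).

For any sample, $\mathbb P_\theta(\mathcal L_\lambda\ge\mathcal L_\theta)\le\int\min\{\mathcal L_\lambda,\mathcal L_\theta\}$. By Lemma 3, this is at most $e^{-\gamma n}$ if the sample has $n$ rewards from an arm on which the two parameters differ. A union bound proves (2) and the statement about level 1.

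In case (3), $S$ contains $\theta$ and no rival of $\theta$. So there is no survey, and only $a^*(\theta)$ is played. ∎

To attain the leading constant, we replace level 1 by the following procedure.

**Proposition 4 (Opening).** Fix $M$ and a feasible design, and let $\ell\to\infty$. There is a procedure that uses $O(\ell)$ steps and returns a parameter $\hat\theta$ after $d(\hat\theta)$ episodes. Under every $\theta$, its regret is at most $(\mathrm{cost}_\theta+o(1))\ell$, and
$$\mathbb P_\theta\big(a^*(\hat\theta)\ne a^*(\theta)\big)=O(e^{-\ell}).$$

*Proof.* Put $n=\lceil2\ell/\gamma\rceil$. We first describe a three-episode experiment and then say when to stop it. Here likelihoods use all rewards of the experiment so far.

- *Episode 1.* Play each arm $i$ for $\lceil x_i\ell+\ell^{3/4}\rceil$ steps. Let $G_\theta$ be the event that $\log(\mathcal L_\theta/\mathcal L_\lambda)>\ell\sum_ix_iD_i(\theta\|\lambda)$ for all $\lambda\ne\theta$. These events are disjoint.
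- *Episode 2.* On $G_\theta$, play $a^*(\theta)$ for $n$ steps and each other arm $i$ for $\lceil y_i^\theta\ell\rceil$ steps. If no $G_\theta$ occurs, play every arm $n$ times. Let $H_\theta$ be the event that now $\mathcal L_\theta\ge e^\ell\mathcal L_\lambda$ for every rival $\lambda$ of $\theta$.
- *Episode 3.* If some $H_\theta$ occurs, this episode is empty. Otherwise, play every arm $n$ times.

*Regret.* Work under $\theta$, with the deterministic allocation prescribed on $G_\theta$. Each log-likelihood ratio in the definitions of $G_\theta$ and $H_\theta$ has variance $O(\ell)$, and its mean exceeds the threshold by $\Omega(\ell^{3/4})$. For $H_\theta$ this uses (F3) when $\lambda\in B(\theta)$. For the other rivals it uses $nD_{a^*(\theta)}(\theta\|\lambda)\ge2\gamma n\ge4\ell$, which follows from (1). Chebyshev's inequality gives $\mathbb P_\theta(G_\theta\cap H_\theta)\to1$. The experiment always has length $O(\ell)$, so the regret bound follows.

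*Overlaps.* We claim that all rivals satisfy
$$\omega_{d(\lambda,\lambda')}(\lambda,\lambda')\le(|\Theta|+1)e^{-\ell}.\tag{4}$$
For deadline 1, this follows from (F1) and Lemma 3.

For deadline 2, split the overlap integral according to which $G_\theta$ occurs, and use $\min\{\mathcal L_\lambda,\mathcal L_{\lambda'}\}\le\mathcal L_\lambda^s\mathcal L_{\lambda'}^{1-s}$. Suppose that none occurs, or that $G_\theta$ occurs and the pair differs on $a^*(\theta)$. Then $s=\frac12$ bounds that part by $e^{-\gamma n}\le e^{-\ell}$. For each remaining $G_\theta$, take the maximizing $s$ in (F2). On $G_\theta$, the first-episode likelihoods satisfy
$$\mathcal L_\lambda^s\mathcal L_{\lambda'}^{1-s}\le\mathcal L_\theta\exp\Big(-\ell\sum_ix_i\big[sD_i(\theta\|\lambda)+(1-s)D_i(\theta\|\lambda')\big]\Big).$$
Integrating over the second episode contributes a factor of at most $\exp(-\ell\sum_iy_i^\theta I_i^s(\lambda,\lambda'))$. By (F2), this part is at most $e^{-\ell}$.

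For deadline 3, at least one of $\lambda,\lambda'$ is a rival of any given $\theta$. So $\min\{\mathcal L_\lambda,\mathcal L_{\lambda'}\}\le e^{-\ell}\mathcal L_\theta$ on $H_\theta$. The part where no $H_\theta$ occurs is at most $e^{-\gamma n}$. This proves (4).

*Stopping.* After episode $m$, let $\hat\theta_m$ be a most likely parameter among those with deadline at least $m$. Stop and return it if $d(\hat\theta_m)=m$. Otherwise the next candidate set is non-empty, and the procedure stops by episode 3.

Suppose that $\theta$ is true and that the returned optimal arm is wrong. If the procedure stops at some $m\le d(\theta)$, put $\lambda=\hat\theta_m$. Otherwise put $\lambda=\hat\theta_{d(\theta)}$. In the latter case $d(\lambda)>d(\theta)$, so the optimal arms differ. In both cases $\lambda$ is a rival of $\theta$, and $\mathcal L_\lambda\ge\mathcal L_\theta$ after $d(\theta,\lambda)$ episodes. By (4) and a union bound, this has probability $O(e^{-\ell})$. ∎

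We can now prove the theorems.

*Proof of Theorem 1.* (a) We begin with the lower bound. If $\rho<\infty$, Lemma 1 lets us apply Proposition 1 with $m=0$ and $n=k$. This gives $r\ge\ell_k/(16C)$. If $\rho=\infty$, apply (2) with $\lambda\in B(\theta)$. Its left side is $O(r)$, so $r=\Omega(\ell_1)$.

For the upper bound we may replace $k$ by $\min\{k,\log^*T\}$, which leaves $\ell_k$ unchanged. Run FP-PS with
$$n_j=\lceil2\ell_{k+1-j}/\gamma\rceil.\tag{5}$$
By Proposition 3 and Lemma 1, it uses at most $2+\max_av_{k-1}(a)\le M$ episodes. Level 1 costs $O(\ell_k)$.

Each error probability at level $j$ is $O(e^{-\gamma n_j})=O(\ell_{k-j}^{-2})$. In particular, the final episode costs $O(1/T)$. Levels $j\ge2$ exist only if $\rho<\infty$, and then all confusion sets are empty. Such a level has length $O(\ell_{k+1-j})$, and it incurs regret only if its initial leader is wrong or its probe fails. Its expected cost is therefore $O(1/\ell_{k+1-j})$.

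For $1\le i<\log^*T$ we have $\ell_{i-1}=e^{\ell_i}\ge e\ell_i$. Hence $\sum_{i<k}1/\ell_i\le2$, and the total regret is $O(\ell_k)$, uniformly in $M$.

(b) The lower bound is Proposition 2. For the upper bound, fix a feasible design. Replace level 1 by the opening with $\ell=\ell_k$, and take $a^*(\hat\theta)$ as the leader. The number of episodes is at most
$$d(\hat\theta)+v_{k-1}(a^*(\hat\theta))+1\le M.$$
The opening errs with probability $O(e^{-\ell})$. The next level, or the final episode if $k=1$, has length $O(\ell_{k-1})=O(e^\ell)$. Together with the estimates in (a), this shows that everything after the opening costs $O(1)$. Thus $R_\theta(T)\le(\mathrm{cost}_\theta+o(1))\ell_k$. Take the infimum over designs. Part (a) now implies $\kappa_M>0$. ∎

*Proof of Theorem 2.* (a) For the lower bound, assume $\rho_0>0$ and apply Theorem 1(a) to $\Theta_0$. Bounded regret forces $\ell_k=O(1)$, so $k\ge\log^*T-O(1)$. Since $M\ge2+\rho_0(k-1)$, the bound follows.

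If $\Theta_0=\Theta$, Theorem 1(a) also gives the upper bound. Otherwise, take $T$ large and run FP-PS with $k=\log^*T$ and the lengths (5), with two changes.

- Levels $1,\dots,k-2$ use $\Theta_0$ as the parameter set. If $\rho_0=0$, skip them and take the common optimal arm of $\Theta_0$ as the leader.
- At level $k$, replace the survey by the opening for $\Theta$ with $M=4$ and $\ell=\log T$. Use $x=0$, and let $y^\theta$ attain $c(\theta)$.

This takes $\rho_0\log^*T+O(1)$ episodes. Under every $\theta$, the final leader is wrong with probability $O(1/T)$. Level $k$ still has length $O(\log T)$, so for $\theta\in\Theta_0$ the proof of Theorem 1(a) gives bounded regret.

For any other $\theta$, the first $k-1$ levels have total length $O(\log\log T)$. Level $k-1$ ends with a wrong leader with probability $O(\log^{-2}T)$, so the last probe costs $o(1)$. The opening costs at most $(c(\theta)+o(1))\log T$.

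(b) Suppose that $\Theta_0=\Theta$. The lower bound follows from (a) by truncating the algorithm at time $T$. For the upper bound, run FP-PS with infinitely many levels. Put $u_j=\gamma n_j/4$, choose $n_1$ so that $e^{u_1}\ge\max\{e,4/\gamma\}$, and let $n_{j+1}=\lceil e^{2u_j}\rceil$. Then $u_{j+1}\ge e^{u_j}$, so at most $\log^*T+1$ levels begin by time $T$. They use at most $1+\lceil\rho\log^*T\rceil$ episodes. By Proposition 3, level $j+1$ costs $O(n_{j+1}e^{-\gamma n_j})=O(e^{-2u_j})$, which is summable.

Now suppose that $\Theta_0\ne\Theta$. For the upper bound, use probes of length $n_j=2^{2^j}$ and surveys with $\lceil(4/\gamma)\log n_j\rceil$ pulls per arm. Only $O(\log\log T)$ episodes begin by time $T$. The error probabilities at level $j$ are $O(n_j^{-4})$, and level $j+1$ has length $O(n_j^2)$. Hence the regret on $\Theta_0$ is bounded, and the probes have bounded total cost under every parameter. The surveys begun by time $T$ have $n_j\le T$, so their total length is $O(\log T)$.

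For the lower bound, take $\lambda\in B(\theta)$ and put $a=a^*(\theta)$. Choose $K$ so that, under both parameters, the expected number of suboptimal pulls by time $t\ge2$ is at most $K\log t$. Fix an integer $q>8K\chi+1$. Let $E_t$ be the event that no episode ends in $[t,t^q)$.

Suppose that $\mathbb P_\theta(E_t)\ge\frac12$ for a large $t$. Let $F$ be the part of $E_t$ on which both of the following hold:

- arms other than $a$ are pulled at most $8K\log t$ times by time $t$;
- arm $a$ is pulled at least $t^q/2$ times by time $t^q$.

Markov's inequality gives $\mathbb P_\theta(F)\ge\frac14$. On $E_t$, all actions up to time $t^q$ have been chosen by time $t$. So $F$ is determined by $U$ and the first $t$ rewards, and Lemma 2 gives $\mathbb P_\lambda(F)\ge t^{-8K\chi}/16$. Arm $a$ is suboptimal under $\lambda$, so
$$Kq\log t\ge t^{\,q-8K\chi}/32.$$
This is false for large $t$. Thus, for a large $t_0$, each interval $[t_0^{q^j},t_0^{q^{j+1}})$ contains the end of an episode with probability at least $\frac12$. Summing over $j$ gives $\Omega(\log\log T)$ episodes, even in expectation. ∎

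*Proof of Theorem 3.* If $\rho=1$, FP-PS never surveys. If $\rho=\infty$, it has only one level. In both cases it already has a fixed grid, and Theorem 1(a) applies.

Let $1<\rho\le2$. The claimed order is then $\ell_{\lfloor M/2\rfloor}$. For the upper bound, replace each omitted survey by an episode of the same length on the new leader. Then $k$ levels use $2k$ episodes on a fixed grid, and the regret analysis is unchanged.

For the lower bound, fix an edge $a\to b$. The times $t_m$ are constants, so if one parameter is $u$-slow at episode $m$, then all are. In the proof of Proposition 1 we may therefore use this same edge in every application of Step 2. Start from $m=0$ and use it $n=\lfloor M/2\rfloor$ times. This reaches episode $1+2n\ge M$, and Step 3 gives $\ell_n\le16Cr$. ∎

## 5 Examples

We evaluate the results on two parameter sets simulated in [1] and on two further families.

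First take the Bernoulli means $(0.9,0.5)$ and $(0.2,0.5)$ from [1]. The graph has a loop at arm 2, and $\Theta_0$ contains only the first parameter. With a known horizon, a constant number of episodes gives the guarantee of FP-UCB. An anytime algorithm needs order $\log\log T$.

Next take the 24 permutations of the Bernoulli means $(0.6,0.4,0.3,0.2)$, also from [1]. There is no loop, and $a\to b$ for all $a\ne b$, so $\rho=2$. The optimal regret has order $\log T$ with two or three episodes, order $\log\log T$ with four or five, and so on. Bounded regret takes $2\log^*T+O(1)$ episodes.

For explicit constants, take unit-variance Gaussian rewards in which one unknown arm has mean $\Delta>0$ and the others have mean $0$. Let $p$ be uniform. If $L=2$, or if $L\ge3$ and $M$ is even, all deadlines equal 1. Condition (F1) then reads $x_a+x_b\ge8/\Delta^2$ for $a\ne b$. Therefore
$$R^*(M,T)\sim\frac4\Delta\log^{(M-1)}T\quad(L=2),\qquad R^*(M,T)\sim\frac{4(L-1)}\Delta\log^{(M/2)}T\quad(L\ge3,\ M\text{ even}).$$
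The case $L=M=2$ agrees with [10]. For $L\ge3$ and odd $M$, all deadlines equal 2, and the design $x_i=1/\Delta^2$, $y=0$ is feasible. The odd episode thus divides the constant by at least four and leaves the order unchanged.

Finally, every finite value of $h$ occurs. Take $L=h+1$ Bernoulli arms and parameters $\theta_1,\dots,\theta_L$ with
$$\mu_a(\theta_b)=\begin{cases}0.1,&a<b,\\0.9,&a=b,\\0.1+b/(2L),&a>b.\end{cases}$$
Arm $a$ has the same law under $\theta_{a+1},\dots,\theta_L$, and there are no other coincidences. So $a\to b$ exactly when $a<b$ and $a\le L-2$. The longest path has $h$ vertices, and $\rho=2-1/h$. For $h=2$, the optimal regret with five episodes has order $\log\log\log T$, while on a fixed grid it has order $\log\log T$.

## 6 Conclusion and Future Work

We determined the optimal regret of finitely parameterized bandits under every episode budget, with the exact leading constant when the budget is fixed. Loops in the confusion graph decide whether the regret can be bounded at every parameter. The longest path decides how many episodes this takes.

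Two extensions remain open. With several optimal arms, a probe can play more than one arm for free, so a graph on single arms no longer describes the agent's options. It would also be useful to have bounds that are uniform in the gaps and in the size of the parameter set.

## Appendix

### A.1 Proof of Lemma 1

If $\rho=\infty$, then $k=1$ and $v_0=0\le M-2$. If there is a cycle but no loop, going around it gives $\max_av_n(a)=2n$.

Suppose that $h<\infty$. Among any $h$ consecutive steps of a sequence, at least one is not an edge. So the weight of $n$ steps is at most $2n-\lfloor n/h\rfloor=\lceil\rho n\rceil$. Equality is attained by following a longest path, jumping back to its start, and repeating.

For $\rho<\infty$, the definition of $k$ gives $\rho(k-1)\le M-2<\rho k$. Taking ceilings proves both inequalities. ∎

### A.2 Proof of Lemma 2

Retain $U$, the first $\lfloor u\rfloor$ rewards of each arm on which $\theta$ and $\lambda$ differ, and all rewards of the other arms. These data determine whether $F$ occurs: run the algorithm, and declare $F$ false if it needs a discarded reward by time $\tau$.

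The likelihood ratio $W$ of $\theta$ to $\lambda$ on the retained data satisfies $\mathbb E_\lambda[W^2]\le e^{\chi u}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\theta(F)^2=\mathbb E_\lambda[W\mathbf 1_F]^2\le e^{\chi u}\,\mathbb P_\lambda(F).$$
This is the claim. ∎

### A.3 Proof of Lemma 3

Let $\phi,\phi'$ be the densities of one reward under $\lambda,\lambda'$. Since $y^2\le e^y+e^{-y}$, Assumption 2 implies
$$\int(\phi+\phi')\log^2(\phi/\phi')<\infty.$$
Also, $\min\{\phi,\phi'\}\le\phi^s\phi'^{1-s}\le\phi+\phi'$. So $\log(\phi/\phi')$ has variance at most a constant $\sigma^2$ under the law proportional to $\phi^s\phi'^{1-s}$, uniformly in $s\in[0,1]$. The case $s=1$ is the first assertion.

Put $\psi=e^{-z}f$, $\psi'=e^{-z'}f'$, $Y=\log(\psi/\psi')$ and $g(s)=-\log\int\psi^s\psi'^{1-s}$. Then $g^*=\max_sg(s)$, and the upper bound follows from $\min\{\psi,\psi'\}\le\psi^s\psi'^{1-s}$.

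For the lower bound, let $s$ be a maximizer, and let $\mathbb E_s$ denote expectation under the density $e^{g^*}\psi^s\psi'^{1-s}$. Then
$$\int\min\{\psi,\psi'\}=e^{-g^*}\,\mathbb E_s\big[\min\{e^{(1-s)Y},e^{-sY}\}\big].$$
We have $g'(s)=-\mathbb E_s[Y]$, with one-sided derivatives at the endpoints. Hence $\mathbb E_s[Y]$ is zero if $0<s<1$, non-negative if $s=0$, and non-positive if $s=1$. In each case, the minimum inside the expectation is at least $e^{-|Y-\mathbb E_sY|}$.

The tilted law is a product law, so $Y$ has variance at most $\sigma^2q$ under it. Jensen's inequality gives $\mathbb E_s[e^{-|Y-\mathbb E_sY|}]\ge e^{-\sigma\sqrt q}$. ∎
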